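# Minimizing Conformal Distortion in Three Dimensions: Structure of Regular Extremal Maps and Failure of Existence

Claude

*Autonomous unpublished manuscript*

## Abstract

Between closed surfaces, a map of least maximal conformal distortion exists in each homotopy class of orientation preserving homeomorphisms, and its distortion is constant. We examine both statements in three dimensions, measuring distortion by the ratio of the largest to the smallest singular value.

Constancy survives under regularity assumptions. Consider an extremal map between closed 3-manifolds, possibly with point constraints, that is piecewise $C^1$ off a set of zero area. Suppose either that it is bi-Lipschitz and does not rotate too much near that set, or that the least distortion increases to first order under some change of the target metric. Then the map has constant distortion and two equal singular values almost everywhere. For a solid with a free boundary and finitely many point constraints, there is no such extremal map when the least distortion exceeds one.

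Existence fails even among all quasiconformal maps. Let a linear map have three distinct singular values and be sufficiently close to conformal. Then its boundary values have no extremal extension on any bounded domain. Between flat tori, it is homotopic to an extremal map exactly when the dual lattice has a nonzero vector on one of four explicit lines.

**Keywords:** singular values, extremal quasiconformal maps, conformal distortion, laminates

## 1 Introduction

Conformal maps of space are too scarce to meet general constraints. A natural substitute is an *extremal* map, one whose maximal conformal distortion is as small as possible. For closed surfaces with marked points, Teichmüller's theorem shows that such a map exists, is smooth off finitely many points, and has constant distortion.

Kovalsky et al. [2014] computed discrete extremal maps in 3D by semidefinite programming. Their maps had nearly constant distortion and looked very regular. They knew of no three-dimensional result on constancy, and suggested that the problem has an underlying structure. This paper proves three results about that structure.

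1. A *regular* extremal map between closed 3-manifolds, with or without point constraints, has constant distortion and a double singular value almost everywhere (Theorem 1). Regular means piecewise $C^1$ with mild singularities, as defined in Section 3.
2. For a solid with a free boundary and point constraints, as in the experiments, no extremal map is regular if the least distortion exceeds one (Theorem 2).
3. For linear boundary values that are close to conformal and have three distinct singular values, there is no extremal map at all. For the same linear maps between flat tori, existence is an arithmetic property of the lattice (Theorem 3).

The main difficulty is that the distortion ignores the middle singular value. A first variation can therefore be blocked along a surface, and need not carry slack from one side of it to the other.

Our key step is to combine first variations with fine laminations. Laminations lower the distortion of every matrix with three distinct singular values. They also make the first variation nondegenerate at the remaining matrices. Slack at one point, or at a free boundary, then spreads everywhere, as in the strong maximum principle. Nonexistence needs a second idea: for linear data, an extremal map solves two Monge–Ampère equations, and a complex change of variables turns this pair into Laplace's equation.

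## 2 Previous work

The planar theory is due to [Teichmüller 1940]; see also [Ahlfors 1954]. The variational condition of [Hamilton 1969] and the frame criterion of [Strebel 1976] are the models for Section 5. Their proofs use the Beltrami equation, whose counterpart in space is overdetermined.

In space, extremal problems depend on how distortion is measured. The inner and outer dilatations are lower semicontinuous [Väisälä 1971], so compactness yields extremal maps for them. Extremality of affine maps is studied in [Agard 1981; Agard and Fehlmann 1986].

The closest result to Theorem 1 is that of [Capogna and Raich 2010]. They treat the Frobenius dilatation of $C^2$ maps that are extremal on every subdomain, and show that it is constant along certain flow lines. We use the ratio of singular values, assume only global extremality, and obtain constancy on the whole manifold.

The ratio of singular values, also called the linear dilatation, is not lower semicontinuous [Iwaniec 1998; Gehring and Iwaniec 1999]. [Hashemi and Martin 2023] show that a laminate lowers it at every matrix with three distinct singular values. They follow a rank-one line until two singular values meet, and our Lemma 2 is an optimized form of their construction. These works show that the direct method breaks down. They do not decide whether the infimum is attained.

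Deducing non-attainment from identities for minors goes back to [Ball and James 1992]. We also borrow the idea of Hopf's barrier argument, the lamination lemma of [Müller and Šverák 2003], a dimension estimate of [Arroyo-Rabasa et al. 2019], and the complex Gaussian kernel of [Baouendi and Treves 1981].

## 3 Preliminaries and problem statement

**Definitions and notations.** An invertible $3\times3$ matrix $A$ has singular values $\sigma_1\ge\sigma_2\ge\sigma_3$ and distortion $H(A)=\sigma_1/\sigma_3$. It is *uniaxial* if two singular values coincide. We write $\langle E,E'\rangle=\operatorname{tr}E^TE'$, and $E^\circ$ for the trace-free symmetric part of $E$. The convex sets of [Kovalsky et al. 2014] are
$$\mathcal C_\gamma=\{A:\ \tfrac12(A+A^T)\succeq\gamma I\}.$$

A *quasiconformal* map is an orientation preserving embedding of class $W^{1,3}_{\rm loc}$ with $H(f)=\operatorname{ess\,sup}H(Df)<\infty$. Such maps and their inverses preserve null sets. An embedding that is a uniform limit of maps with uniformly bounded distortion is quasiconformal [Väisälä 1971].

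**The extremal problem.** Let $M$ be a closed, connected, oriented Riemannian 3-manifold, or the closure of a bounded Lipschitz domain in $\mathbb R^3$. Let $(N,g)$ be a complete, connected, oriented Riemannian 3-manifold without boundary. Metrics are smooth. Fix finitely many marked points $x_i\in M$ and $y_i\in N$, possibly none.

A map is *admissible* if it is an embedding $f:M\to N$, is quasiconformal in the interior, satisfies $f(x_i)=y_i$, and lies in a given homotopy class relative to the marked points. Put
$$K^*(g)=\inf\{H(f):\ f\text{ admissible}\}.$$
An admissible map attaining the infimum is *extremal*. When $M$ is a cube, $N=\mathbb R^3$ and the $x_i$ are the corners, this is the continuous version, for embeddings, of the problem in Figure 1 of [Kovalsky et al. 2014].

**Regularity.** For $y\in X=f(\operatorname{int}M)$ write $A(y)=Df(f^{-1}(y))$, using smooth local oriented orthonormal frames. Let $A=PR$ be the polar decomposition, with $P$ positive definite and $R$ a rotation.

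**Definition 1.** An admissible $f$ is *piecewise smooth* if there is a compact set $S\subset f(M)$ with $\mathcal H^2(S)=0$ such that each $y\in f(M)\setminus S$ is of one of two types.

- (i) Near $y$, the map $f^{-1}$ is the restriction of a $C^1$ diffeomorphism.
- (ii) The point $y$ lies in $X$ and on a $C^1$ surface. On each closed side of that surface, near $y$, the map $f^{-1}$ is the restriction of a $C^1$ diffeomorphism.

It is *regular* if, in addition, near each point of $S$ the map $f^{-1}$ is bi-Lipschitz and $R(y)\in R_0\mathcal C_\gamma$ a.e., for some rotation $R_0$ and some $\gamma>1/H(f)$.

Simplicial embeddings are piecewise smooth, with $S$ the image of the edges. Restrictions of $C^1$ diffeomorphisms are regular, with $S=\emptyset$. The last condition says that, near a singular point, the rotations lie in a ball of radius less than $\arccos(1/H(f))$.

The singularities of planar Teichmüller maps satisfy the same condition. They have the form $(z^{m/2}+k\bar z^{m/2})^{2/m}$ with $m\ge1$ and $k=\frac{K-1}{K+1}$, and they rotate by at most $\arcsin k<\arccos(1/K)$.

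The condition on $S$ can be replaced by a condition on the data.

**Definition 2.** The problem is *sensitive* if some smooth compactly supported symmetric tensor $h$ on $N$ satisfies
$$\limsup_{t\downarrow0}\frac{K^*(g+th)-K^*(g)}t>0 .$$

This holds, for example, if moving the points $y_i$ in some direction raises $K^*$ to first order. Indeed, moving them by a flow is equivalent to pulling back $g$ by that flow.

## 4 Relaxing the conformal distortion

This section measures what laminations can gain. Lemmas 1, 2 and 4 are proved in the Appendix.

### 4.1 An inequality for minors

For $\det B<0$ define
$$F(B)=1+\frac{\det(B-I)}{1-\det B}=\frac{\operatorname{tr}B-\operatorname{tr}\operatorname{cof}B}{1-\det B}.\tag{1}$$
For $K\ge1$ define
$$\varphi_K(r)=\frac{Kr+r^2}{1+Kr^3},\qquad \kappa(K)=\max_{0\le r\le1}\varphi_K(r).$$

Let $K>1$. The derivative $\varphi_K'$ has the sign of $K+2r-2K^2r^3-Kr^4$. This polynomial has one positive root, is positive at $K^{-1/2}$ and is negative at $1$. So the maximizer $r=r(K)$ is unique, and
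$$K^{-1/2}<r<1.\tag{2}$$
Also $\partial_K\varphi_K=(r-r^5)/(1+Kr^3)^2>0$ and $\varphi_K(K^{-1/2})=K^{1/2}+K^{-1/2}-1$. Hence $\kappa$ is an increasing homeomorphism of $[1,\infty)$, with positive lower right derivative at each $K>1$.

**Lemma 1.** *Let $\det B<0$, and let $B$ have singular values $a\ge b\ge c$.*

*(a) If $F(B)>1$, then $c<1<a$ and*
$$F(B)\le1+\frac{(a-1)(1+b)(1-c)}{1+abc}.\tag{3}$$
*Equality holds exactly when $B$ is symmetric with eigenvalues $a,-b,c$.*

*(b) If $K>1$ and $H(B)\le K$, then $F(B)\le\kappa(K)$. Equality holds exactly when $B$ is symmetric with eigenvalues*
$$(Kr,\,-r,\,r)\qquad\text{or}\qquad\bigl(1/r,\,-1/r,\,1/(Kr)\bigr).\tag{4}$$

We call the two sets of matrices in (4) the *phases* of $K$. Their determinants are $-d_1$ and $-d_2$, where $d_1=Kr^3$ and $d_2=1/d_1$. By (a), matrices with $F>1$ and bounded distortion lie in a compact set of invertible matrices. We use this repeatedly.

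### 4.2 Optimal laminates

Let $\mathcal T$ be the set of orientation reversing linear similarities. For $\det A>0$ put
$$\Psi(A)=\max_{T\in\mathcal T}F(AT)=\max_{T\in\mathcal T}F(TA).$$
Define the *relaxed distortion* $\bar H(A)$ by $\kappa(\bar H(A))=\Psi(A)$. Lemma 1 gives $1\le\bar H(A)\le H(A)$. It also shows that $\bar H(A)=H(A)$ exactly when $A$ is uniaxial, and that $\bar H(A)=1$ only when $H(A)=1$.

Writing $\kappa=\kappa(K)$, introduce the polynomials
$$q(z)=\kappa z^2-2\kappa z+1,\qquad p_d(z)=z^3-2\kappa z^2+\kappa z+d\,q(z).\tag{5}$$
Expanding shows that, for every $d$,
$$p_d'q-p_dq'=\kappa(z-1)^4+3(\kappa-1)^2z^2.\tag{6}$$

**Lemma 2.** *Let $K=\bar H(A)>1$, and let $B_0=TA$ attain $\Psi(A)$.*

*(a) In suitable orthonormal coordinates, $B_0=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)=\operatorname{diag}(a,-b,c)$ with $a\ge b\ge c>0$.*

*(b) The characteristic polynomials of $B_0$ and of the two phases are $p_{d_0}$, $p_{d_1}$ and $p_{d_2}$, where $d_0=abc$. We have $d_1\le d_0\le d_2$, strictly if $a>b>c$.*

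*(c) The numbers $q(\lambda_i)/p'_{d_0}(\lambda_i)$ are positive. If $n\in\mathbb R^3$ satisfies*
$$n_i^2=q(\lambda_i)/p_{d_0}'(\lambda_i),\qquad i=1,2,3,\tag{7}$$
*then $B_0-\tau nn^T$ has characteristic polynomial $p_{d_0+\tau}$.*

Thus $A$ lies on a rank-one segment whose endpoints have positive determinant and distortion $\bar H(A)$. The solutions of (7) span four lines, which we call the *lamination lines* of $A$.

### 4.3 Nondegeneracy of the first variation

Define the *stress* $\Sigma(B)$ by
$$\langle\Sigma(B),E\rangle=\tfrac{d}{dt}F((I+tE)B)\big|_{t=0}.$$

**Lemma 3.** *Let $A=PR$ have positive determinant, and let $B\in A\mathcal T$ belong to a phase of $K>1$. Then $\Sigma(B)$ is symmetric, is trace-free and commutes with $P$. It is positive definite on the top eigenspace of $P$ and negative definite on the bottom one. Consequently:*

*(a) For each $\nu\ne0$ there is $w$, depending only on $A$ and $\nu$, with $\langle\Sigma(B),w\nu^T\rangle<0$.*

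*(b) If $R\in\mathcal C_\gamma$ with $\gamma>1/K$, then $\langle\Sigma(B),A^{-1}\rangle<0$.*

*Proof.* Take a basis in which $B=\operatorname{diag}(a,-b,c)$. Then $P$ is a multiple of $\operatorname{diag}(a,b,c)$. With $d=abc$, differentiating (1) gives
$$\frac{\Sigma(B)}{\kappa-1}=\operatorname{diag}\Bigl(\frac a{a-1},\ \frac b{1+b},\ -\frac c{1-c}\Bigr)-\frac d{1+d}\,I .$$
The trace vanishes because $B$ maximizes $F$ among its positive multiples.

The first entry is positive, the third is negative, and the second has the sign of $1-ac$. In the first phase, $b=c$ and $ac=Kr^2>1$ by (2). In the second, $b=a$ and $ac=1/(Kr^2)<1$. This proves the sign pattern.

For (a), let $\Theta$ equal $I$ on the top eigenspace of $P$ and $-I$ on the bottom one. Then $\Theta\Sigma(B)\succ0$, so $w=-\Theta\nu$ works.

For (b), let $\theta>0$ be the sum of the positive eigenvalues of $\Sigma=\Sigma(B)$. Since $\gamma\le R_{jj}\le1$,
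$$\langle\Sigma,A^{-1}\rangle=\sum_j\frac{\Sigma_{jj}R_{jj}}{\sigma_j(A)}\le\frac{\theta}{\sigma_3(A)}\Bigl(\frac1K-\gamma\Bigr)<0.\qquad\square$$

The strict inequality $Kr^2>1$ is what makes these stresses invertible. The unrelaxed distortion also has stresses proportional to $\operatorname{diag}(1,0,-1)$, for which (a) fails.

The last lemma of this section passes from matrices to maps.

**Lemma 4.** *If an admissible $f$ is a local $C^1$ diffeomorphism on an open set of full measure, then $K^*\le\operatorname{ess\,sup}\bar H(Df)$. The competitors showing this differ from $f$ only inside disjoint interior balls.*

## 5 The structure of regular extremal maps

**Theorem 1.** *Let $M$ be closed and $K^*>1$. Let $f$ be an extremal map. Assume that $f$ is regular, or that $f$ is piecewise smooth and the problem is sensitive. Then $Df$ is uniaxial and $H(Df)=K^*$ almost everywhere.*

In other words, the singular values are proportional to $(K^*,1,1)$ or to $(K^*,K^*,1)$.

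**Theorem 2.** *Let $M$ be the closure of a bounded Lipschitz domain and $K^*>1$. Then no extremal map is regular. In particular, none extends to a $C^1$ diffeomorphism of a neighborhood of $M$. If the problem is sensitive, no extremal map is piecewise smooth.*

We prove the two theorems together. Throughout this section $f$ is piecewise smooth, $K=H(f)>1$ and $\kappa=\kappa(K)$.

### 5.1 The first variation

For $0\le\delta<\kappa-1$ put
$$\mathcal B_\delta(A)=\{B\in A\mathcal T:\ F(B)\ge\kappa-\delta\}.$$
For a Borel set $U\subset N$ and a bounded measurable field $E$ of endomorphisms of $TN$, define
$$\Lambda_U(E)=\lim_{\delta\downarrow0}\ \operatorname*{ess\,sup}_{y\in U\cap X}\ \max_{B\in\mathcal B_\delta(A(y))}\langle\Sigma(B),E(y)\rangle .$$
An empty supremum is $-\infty$. The definition does not depend on the frames. The functional is subadditive and positively homogeneous in $E$, and $\Lambda_{U\cup U'}=\max(\Lambda_U,\Lambda_{U'})$.

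Suppose that $A_j\to A$ with $\det A>0$ and $H(A_j)\le K$, that $\delta_j\to0$, and that $B_j\in\mathcal B_{\delta_j}(A_j)$. Then a subsequence of $B_j$ converges to an element of $\mathcal B_0(A)$, which belongs to a phase. This compactness and Lemma 3 give two facts.

- **(P1)** $\Lambda_U(E)\le C_0\|E^\circ\|_{L^\infty(U)}$, where $C_0$ depends only on $K$.
- **(P2)** Let $\mathcal K$ be a compact set of pairs $(A,E)$ with $\det A>0$ and $H(A)\le K$, such that $\langle\Sigma(B),E\rangle<0$ for all $B\in\mathcal B_0(A)$. If $(A(y),E(y))$ is close enough to $\mathcal K$ for a.e. $y\in U\cap X$, then $\Lambda_U(E)<0$.

A *test field* is a compactly supported Lipschitz vector field on $N$ that is $C^1$ on an open subset of full measure of $X$.

**Lemma 5.** *Let $v$ be a test field vanishing at the $y_i$, and let $h$ be a smooth compactly supported symmetric tensor. If $\lambda>\Lambda_N(\nabla v+h/2)$, then for all small $t>0$*
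$$\kappa\bigl(K^*(g+th)\bigr)\le\kappa+\lambda t .$$

*Proof.* For small $t$, the map $\phi_t(y)=\exp_y(tv(y))$ is a bi-Lipschitz homeomorphism of $N$ fixing the $y_i$. So $\phi_t\circ f$ is admissible and satisfies the hypothesis of Lemma 4. In suitable orthonormal frames for $g+th$, its differential is $(I+tE+O(t^2))A$, where $E=\nabla v+h/2$ and the error is uniform.

Let $B\in A\mathcal T$ and $B_t=(I+tE+O(t^2))B$. Either $F(B_t)\le1$, or $B$ lies in a fixed compact set of invertible matrices and
$$F(B_t)=F(B)+t\langle\Sigma(B),E\rangle+O(t^2).$$
Choose $\lambda'$ with $\Lambda_N(E)<\lambda'<\lambda$, and then a small $\delta>0$. For a.e. $y$, the right side is at most $\kappa+\lambda't+O(t^2)$ if $B\in\mathcal B_\delta(A)$. Otherwise it is at most $\kappa-\delta+O(t)$.

Thus $\Psi(D(\phi_t\circ f))\le\kappa+\lambda t$ a.e. for small $t$. Apply Lemma 4. $\square$

### 5.2 Spreading slack

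Put $S'=S\cup\{y_i\}$ and $N'=N\setminus S'$. Since $\mathcal H^2(S')=0$, the open set $N'$ is connected.

Call $y\in N'$ *slack* if some test field $v$ supported in $N'$ satisfies $\Lambda_N(\nabla v)\le0$, and $\Lambda_U(\nabla v)<0$ for a neighborhood $U$ of $y$. The set $G$ of slack points is open.

If $C\subset G$ is compact, a finite sum of such fields gives a field $v_C$ with $\Lambda_N(\nabla v_C)\le0$ and $\Lambda_C(\nabla v_C)<0$. Hence, for bounded $E$ and real $\lambda$,
$$\Lambda_{N\setminus C}(E)\le\lambda\quad\Longrightarrow\quad\Lambda_N(E+s\nabla v_C)\le\lambda\ \text{ for large }s.\tag{8}$$

**Lemma 6.** *Either $G=\emptyset$ or $G=N'$.*

*Proof.* We first prove a local claim. Let $y_0\in N'$ lie on a $C^1$ surface, one of whose open sides near $y_0$ is contained in $G$. Suppose that $A(y)$ tends to invertible matrices $A_\pm$ as $y\to y_0$ in $X$ from the two sides. If $X$ does not reach $y_0$ from a side, take the corresponding matrix to be $I$. We claim that $y_0\in G$.

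Choose $C^1$ coordinates $(y',y_3)$ centered at $y_0$ in which the slack side is $\{y_3>0\}$. By Lemma 3(a) there are smooth vector fields $w_\pm$ such that, at $y_0$,
$$\langle\Sigma(B),w_\pm\otimes\nabla y_3\rangle<0\qquad\text{for all }B\in\mathcal B_0(A_\pm).\tag{9}$$
For small $\eta>0$ put $\rho=\eta-|y'|^2$ and
$$u=\bigl(\rho+\min(y_3,0)\bigr)_+\,w_-+\bigl(y_3+\min(\rho,0)\bigr)_+\,w_+ .$$
This field vanishes where $\rho+y_3\le0$. Where $\rho+y_3>0$ and $\pm y_3>0$, it satisfies
$$\nabla u=w_\pm\otimes\nabla y_3+O(|y|+\eta)\quad\text{a.e.}$$
By (P2) there is a neighborhood $U_0\subset N'$ of $y_0$ such that $\Lambda_{U_0\cap\{\rho+y_3>0\}}(\nabla u)<0$ for all small $\eta$. Note that $\rho+y_3>0$ at $y_0$.

Let $\chi$ be a cutoff supported in $U_0$ and equal to one on an open neighborhood $U_1$ of $y_0$. As $\eta\downarrow0$, the compact sets
$$C_\eta=(\operatorname{supp}\chi\setminus U_1)\cap\{y_3\ge|y'|^2-\eta\}$$
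decrease to a subset of $\{y_3>0\}$. So $C_\eta\subset G$ for small $\eta$. Also $\Lambda_{N\setminus C_\eta}(\nabla(\chi u))\le0$. By (8), the field $\chi u+sv_{C_\eta}$ with large $s$ shows that $y_0\in G$. This proves the claim.

Let $O$ be the open set of points of $N'$ that lie outside $f(M)$ or are of type (i). If $G$ had a boundary point in $O$, some small coordinate ball in $G$ would touch $O\setminus G$. The claim, applied to its boundary sphere, excludes this. So each connected subset of $O$ that meets $G$ lies in $G$.

Now let $y\in N'\cap\overline G$ be of type (ii). Then $G$ meets one of the two open half-neighborhoods of $y$. That half is connected and lies in $O$, so it lies in $G$. The claim gives $y\in G$. Hence $G$ is closed in $N'$. $\square$

### 5.3 Crossing the singular set

**Lemma 7.** *For every continuous tensor field $E$ and every $\eta>0$, there is a smooth compactly supported field $v$, vanishing at the $y_i$, with $|(E+\nabla v)^\circ|<\eta$ near $S'$.*

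*Proof.* It suffices to obtain the bound on $S'$. If this is impossible, the Hahn–Banach theorem gives a nonzero measure $\mu$ on $S'$, with trace-free symmetric values, that annihilates all such $\nabla v$. Its divergence is then a sum of point masses at the $y_i$. In particular, its ordinary divergence in any chart is a measure.

We use the following case of [Arroyo-Rabasa et al. 2019, Theorem 1.3], applied to the pair $(\mu,\operatorname{div}\mu)$. If $\mu$ and $\operatorname{div}\mu$ are measures, then $d\mu/d|\mu|$ has rank at most one at $|\mu|$-a.e. point of any $\mathcal H^2$-null set. A trace-free symmetric matrix of rank at most one is zero. So $\mu=0$, a contradiction. $\square$

**Proof of Theorems 1 and 2.** Let $f$ be extremal, so that $K=K^*$.

If $M$ has boundary, then $N\setminus f(M)$ is nonempty, and its points are slack with $v=0$. If the conclusion of Theorem 1 fails, then $\mathcal B_0(A(y))=\emptyset$ at some point of $N'$ of type (i). That point is slack with $v=0$, by (P2). In either case Lemma 6 gives $G=N'$. We show that this contradicts each of the two hypotheses.

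*Sensitive problems.* Given $h$ and $\eta>0$, Lemma 7 and (P1) give a field $v$ and an open set $U\supset S'$ with $\Lambda_U(\nabla v+h/2)\le C_0\eta$. Apply (8) with $C=f(M)\setminus U$, and then Lemma 5. Since $\eta$ is arbitrary,
$$\kappa\bigl(K^*(g+th)\bigr)\le\kappa(K)+o(t).$$
The lower right derivative of $\kappa$ is positive, so $K^*(g+th)\le K+o(t)$. As $h$ was arbitrary, the problem is not sensitive.

*Regular maps.* Each $y_0\in S'$ has a neighborhood $U$ and a test field $u$ with $\Lambda_U(\nabla u)<0$.

- If $y_0\in S$, rotate the source frame so that $R_0=I$, and use normal coordinates adapted to the frames. Near $y_0$, let $u$ be a Lipschitz extension of $f^{-1}$, read as a vector field. Then $\nabla u=A^{-1}+o(1)$ a.e. in $X$ as $y\to y_0$. Lemma 3(b) and (P2) apply.
- If $y_0$ is a marked point outside $S$, take $u=\min(y_3,0)\,w_-+\max(y_3,0)\,w_+$ near $y_0$, with $w_\pm$ as in (9). Here $\{y_3=0\}$ is the surface of Definition 1 for type (ii), and any smooth surface through $y_0$ for type (i).

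Cover $S'$ by finitely many such sets $U_j$, and scale the fields so that $\Lambda_{U_j}(\nabla u_j)\le-1$. Take smooth $\chi_j\ge0$, supported in $U_j$, with $\sum\chi_j=1$ near $S'$. Let $u$ be $\sum\chi_ju_j$ minus a smooth compactly supported field with the same values at the $y_i$. Then
$$\nabla u=\sum_j\chi_j\nabla u_j+E,$$
where $E$ is continuous.

Near $S'$ the sum is a pointwise convex combination, so it has $\Lambda\le-1$ there. Lemma 7 and (P1) give $v$ with $\Lambda_U(\nabla(u+v))\le-\frac12$ on an open set $U\supset S'$. If $S'$ is empty, take $U=\emptyset$ and $u=v=0$.

By (8) with $C=f(M)\setminus U$, some test field vanishing at the $y_i$ has $\Lambda_N\le-\frac12$. Lemma 5 with $h=0$ now gives $K^*<K$, a contradiction. $\square$

## 6 Linear data and the failure of existence

No regularity is assumed in this section. Fix a matrix $A$ with $\det A>0$, and consider two problems.

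- The *boundary problem* on a bounded domain $\Omega$ minimizes $H(f)$ over homeomorphisms $\overline\Omega\to A\overline\Omega$ that are quasiconformal in $\Omega$ and equal $Ax$ on $\partial\Omega$.
- The *torus problem* for a lattice $\mathcal L$ minimizes $H(f)$ over quasiconformal maps $\mathbb R^3/\mathcal L\to\mathbb R^3/A\mathcal L$ homotopic to $A$.

The dual lattice is $\mathcal L^*=\{k:\ k\cdot\mathcal L\subset2\pi\mathbb Z\}$.

**Theorem 3.** *There is an absolute constant $K_0>1$ with the following property. Let $A$ have three distinct singular values and $H(A)\le K_0$.*

*(a) The boundary problem has no extremal map, for any bounded domain $\Omega$.*

*(b) The torus problem has an extremal map if and only if $\mathcal L^*$ has a nonzero vector on a lamination line of $A$. In that case there are infinitely many extremal maps up to translations, and none is $C^1$.*

### 6.1 The value of the infimum

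**Proposition 1.** *Let $H(A)>1$, and take $K=\bar H(A)$ and $B_0=TA$ as in Lemma 2. In both problems the infimum is $K$. For every extremal map, $T\,Df$ belongs to a phase of $K$ almost everywhere. For every minimizing sequence, $H(Df_j)\to K$ in measure.*

*Proof.* The construction in Lemma 4, applied to $A$, shows that the infimum is at most $K$.

Let $H(f)\le K'$ and $B=T\,Df$. The map $f-Ax$ lies in $W^{1,3}_0(\Omega)$, or is periodic and locally in $W^{1,3}$. So the means of the minors of $B$ are the minors of $B_0$. By (1) and Lemma 1,
$$\kappa(K')(1-\det B)-\operatorname{tr}B+\operatorname{tr}\operatorname{cof}B\ \ge\ \kappa(K')-F(B)\ \ge\ 0 .$$
The left side has mean $(1+d_0)(\kappa(K')-\kappa(K))$. Hence $K'\ge K$, and $K'=K$ forces $F(B)=\kappa(K)$ a.e.

Along a minimizing sequence, $F(T\,Df_j)\to\kappa(K)$ in measure. By compactness and Lemma 1(b), $T\,Df_j$ approaches the phases in measure. $\square$

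In particular, uniaxial linear maps between tori are extremal. They are examples for Theorem 1.

### 6.2 Rigidity

Keep the notation of Lemma 2.

**Lemma 8.** *There is $K_0>1$ such that the following holds for $1<K\le K_0$. Let $W:\mathbb R^3\to\mathbb R^3$ be Lipschitz and $\mathcal L$-periodic. Suppose that, for a.e. $x$, the matrix $B=B_0+DW$ is symmetric with characteristic polynomial $p_{d(x)}$, where $d(x)\in[d_1,d_2]$. If $\mathcal L^*$ has no nonzero vector on a lamination line, then $W$ is constant.*

*Proof. Step 1: complex coordinates.* Let $z$ be a root of the polynomial (6). It is not real, so $p_d(z)\ne0$ for all the values of $d$ that occur. Since (6) vanishes at $z$, the quantity
$$\operatorname{tr}(zI-B)^{-1}=p_d'(z)/p_d(z)$$
does not depend on $d$. Put
$$L=B_0-zI,\qquad V=L^{-1}W,\qquad Z=x+V,\qquad J=\det DZ .$$
Then $DZ=L^{-1}(B-zI)$, and
$$DV\,(DZ)^{-1}L^{-1}=L^{-1}-(B-zI)^{-1}.\tag{10}$$
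The right side is symmetric and trace-free. Formally, $V$ is the gradient of a harmonic function of the complex variable $LZ$.

*Step 2: Fourier coefficients.* Let $\mathbb T=\mathbb R^3/\mathcal L$. Dot products of complex vectors are bilinear. For periodic Lipschitz $\phi$, Piola's identity gives
$$\int_{\mathbb T}D\phi\,(DZ)^{-1}J\,dx=0,\qquad\int_{\mathbb T}J\,dx=|\mathbb T| .$$
These identities are polynomial in $DZ$, so they hold for complex $Z$ as well.

Let $k\in\mathcal L^*\setminus\{0\}$. Taking $\phi=e^{ik\cdot Z}$ gives $\int_{\mathbb T}e^{ik\cdot Z}J\,dx=0$. Now put
$$\hat V(k)=\int_{\mathbb T}Ve^{ik\cdot Z}J\,dx,\qquad\xi=L^{-1}k .$$
Taking $\phi=Ve^{ik\cdot Z}$ and using (10) gives
$$\int_{\mathbb T}\bigl[L^{-1}-(B-zI)^{-1}\bigr]e^{ik\cdot Z}J\,dx=-i\,\hat V(k)\,\xi^T .$$
By symmetry, $\hat V(k)$ is a multiple of $\xi$. Taking the trace shows that $\hat V(k)=0$ unless
$$\xi\cdot\xi=\sum_j\frac{k_j^2}{(\lambda_j-z)^2}=0.\tag{11}$$

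Equation (11) consists of two real linear equations for $(k_1^2,k_2^2,k_3^2)$. They are independent. Otherwise the arguments of the three numbers $\lambda_j-z$ would be congruent modulo $\pi/2$, although they are distinct and lie in an open interval of length $\pi$.

By (7), $q(\zeta)/p_{d_0}(\zeta)=\sum_j n_j^2/(\zeta-\lambda_j)$. By (6), its derivative vanishes at $\zeta=z$. So $n$ solves (11), and the real solutions of (11) are exactly the lamination lines. Thus $\hat V(k)=0$ for every $k\in\mathcal L^*\setminus\{0\}$.

*Step 3: a mean value identity.* Let $\Gamma(\zeta)=\pi^{-3/2}e^{-\zeta\cdot\zeta}$. Poisson summation gives
$$\sum_{\ell\in\mathcal L}\Gamma(\zeta+\ell)=|\mathbb T|^{-1}\sum_{k\in\mathcal L^*}e^{-|k|^2/4}e^{ik\cdot\zeta},$$
locally uniformly in $\zeta\in\mathbb C^3$. By Step 2,
$$\int_{\mathbb R^3}V\,\Gamma(Z)\,J\,dx=V_*,\qquad V_*=|\mathbb T|^{-1}\int_{\mathbb T}VJ\,dx .$$

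Suppose that $W$ is not constant. Let $m=\max|V-V_*|>0$ be attained at $x_0$. Replace $W(x)$ by $(W(x_0+mx)-W(x_0))/m$. This rescales the lattice and preserves the hypotheses. We now have
$$V(0)=0,\qquad|V|\le2,\qquad\Bigl|\int_{\mathbb R^3}V\,\Gamma(Z)\,J\,dx\Bigr|=1.\tag{12}$$
In particular, $|\Gamma(Z(x))|\le Ce^{-|x|^2/2}$ with an absolute constant $C$.

It remains to exclude a sequence of solutions of (12) with $\varepsilon=K-1\to0$. The matrices $B_0$ and the lattices may vary along the sequence. All constants below are independent of them.

*Step 4: uniform bounds.* By (2),
$$K^{1/2}+K^{-1/2}-2\ \le\ \kappa-1=\frac{(Kr-1)(1-r^2)}{1+Kr^3}\ \le\ \varepsilon^2 .$$
So $\kappa-1\asymp\varepsilon^2$. By (6), $z\to1$ and $(z-1)^4=-3(\kappa-1)^2(1+o(1))$. Hence $|z-1|\asymp|\operatorname{Im}z|\asymp\varepsilon$.

By Lemma 2, $B_0$ lies between two phase matrices in the semidefinite order. So $a,b,c=1+O(\varepsilon)$, and
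$$|L_{11}|\asymp|L_{33}|\asymp\varepsilon,\qquad|L_{22}|\asymp1 .$$

Put $Y=W/\varepsilon$. By (12), $Y_1$ and $Y_3$ are uniformly bounded. So is $\operatorname{div}Y$, because $\operatorname{tr}B$ and $\operatorname{tr}B_0$ lie in $[1/(Kr),Kr]$. Since $DY$ is symmetric,
$$\Delta Y_j=\partial_j\operatorname{div}Y .$$
The interior Calderón–Zygmund estimate bounds $DY_1$ and $DY_3$ in $L^4$ on unit balls, uniformly in the center. Symmetry and the bound on the divergence then bound all of $DY$ in the same way.

It follows that $DV=\varepsilon L^{-1}DY$ is bounded in $L^4$, and $J$ in $L^1$, uniformly on unit balls. Since $Y(0)=0$, a subsequence of $Y$ converges locally uniformly, and weakly in $W^{1,4}_{\rm loc}$, to some $\bar Y$.

*Step 5: the limit.* By (5), $\operatorname{tr}\operatorname{cof}(B-I)=3-3\kappa$ for every $d$. Subtract this identity for $B_0$ and divide by $\varepsilon$:
$$(c-b-2)\,\partial_1Y_1+(a+c-2)\,\partial_2Y_2+(a-b-2)\,\partial_3Y_3+\varepsilon\operatorname{tr}\operatorname{cof}DY=0 .$$
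In the limit, $\partial_1\bar Y_1+\partial_3\bar Y_3=0$. Symmetry gives $\partial_3\bar Y_1=\partial_1\bar Y_3$.

Let $U$ be a mollification of $\bar Y$. Then $U_1$, $U_3$ and $DU$ are bounded. The function $U_1-iU_3$ is holomorphic in $x_1+ix_3$. By Liouville's theorem, $U_1$ and $U_3$ depend only on $x_2$.

For $j=1,3$, symmetry gives $\partial_j(\partial_2U_2)=\partial_2^2U_j$. The right side does not depend on $x_j$, and $\partial_2U_2$ is bounded. So $\partial_2^2U_j=0$, and the bounded function $U_j$ is constant. Hence $\bar Y_1$ and $\bar Y_3$ are constant. They vanish at the origin, so they are zero.

Therefore $V_1,V_3\to0$ locally uniformly. The same holds for $V_2=\varepsilon Y_2/L_{22}$. Together with the bounds on $V$, $J$ and $\Gamma(Z)$, this makes the integral in (12) tend to zero, a contradiction. $\square$

**Proof of Theorem 3.** Take $K_0$ from Lemma 8. We have $1<K=\bar H(A)<H(A)\le K_0$, so the affine map is not extremal.

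Let $f$ be extremal, and put $W=Tf-B_0x$. By Proposition 1, $B_0+DW$ belongs to a phase almost everywhere. In particular, $DW$ is bounded.

For (a), extend $W$ by zero outside $\Omega$. The extension is Lipschitz, and $DW=0$ a.e. outside $\Omega$. Choose a lattice that has $\overline\Omega$ inside a fundamental cell and whose dual has no nonzero vector on the four lines. A generic rotation of a large cubic lattice will do. Periodize $W$. Lemma 8 makes $W$ constant, so $f$ is affine, a contradiction.

Necessity in (b) follows from Lemma 8 in the same way.

For sufficiency, let a solution $n$ of (7) be parallel to a nonzero vector of $\mathcal L^*$. Then $n\cdot\mathcal L=\ell\mathbb Z$ for some $\ell>0$. Since $d_1<d_0<d_2$, there are $\ell$-periodic Lipschitz functions $\omega$ with $\omega'\in\{d_1-d_0,\ d_2-d_0\}$ a.e. Define $f$ by
$$Tf(x)=B_0x-\omega(n\cdot x)\,n .$$
The map $A^{-1}f$ translates each plane $n\cdot x=s$ to the plane $n\cdot x=s-\omega(s)\,n\cdot B_0^{-1}n$. The derivative of this expression in $s$ is $d_1/d_0$ or $d_2/d_0$, which is positive. So $f$ is a bi-Lipschitz homeomorphism homotopic to $A$.

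By Lemma 2(c), $H(f)=K$, so $f$ is extremal. Varying the number of teeth of $\omega$ gives infinitely many such maps up to translations. Finally, for any extremal map, $-\det(T\,Df)$ takes only the values $d_1,d_2$ a.e. and has mean $d_0$. It cannot be continuous. $\square$

## 7 Concluding remarks

For the ratio of singular values, Teichmüller's theorem separates into parts in three dimensions. Constant distortion holds for regular extremal maps of closed manifolds, and a double singular value comes with it. Existence, uniqueness and smoothness already fail for flat tori.

The gain from lamination can be very small. For singular values in geometric progression, $\bar H(A)=2$ corresponds to $H(A)\approx2.0005$. Regular-looking numerical minimizers are therefore compatible with our results. Proposition 1 proves that distortion histograms concentrate for linear data. We have not proved this for point constraints with a free boundary.

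Three questions remain open. We do not know whether Theorems 1 and 2 hold for arbitrary quasiconformal extremal maps. We have no general criterion for a closed manifold to carry a regular extremal map. Finally, the constant $K_0$ comes from compactness and is not explicit. Only Steps 4 and 5 of Lemma 8 use it, and we do not know whether it can be removed.

## Appendix

**Proof of Lemma 1.** (a) Put $d=abc$. The polynomial $\det(B-zI)$ is negative at $0$, positive at $1$, and negative for large $z$. So $B$ has real eigenvalues $\alpha>1>\beta>0$ and $-d/(\alpha\beta)$. They satisfy $\alpha\le a$ and $\beta\ge c$, and
$$\det(B-I)=(\alpha-1)(1-\beta)\Bigl(1+\frac d{\alpha\beta}\Bigr).$$
For fixed $d$, this is strictly increasing in $\alpha$ and strictly decreasing in $\beta$. That proves (3), with equality exactly when $\alpha=a$ and $\beta=c$.

An eigenvector whose eigenvalue equals the operator norm is also an eigenvector of the transpose. Apply this to $B$ and to $B^{-1}$. In the case of equality, the two eigenvectors are orthogonal and their common normal is also an eigenvector. So $B$ is symmetric.

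(b) We maximize the right side of (3) subject to $c<1<a$ and $c\le b\le a\le Kc$. It is strictly increasing in $a$, so a maximum requires $a=Kc$. It equals $\varphi_K(c)$ at $b=c$, and $\varphi_K(1/a)$ at $b=a$.

It is strictly monotone in $b$ unless $ac=1$. In that case it equals $\varphi_K(K^{-1/2})$, which is less than $\kappa(K)$ by (2). So the maximum is $\kappa(K)$, attained exactly at $b=c=r$ and at $b=a=1/r$. With (a), this gives (4). $\square$

**Proof of Lemma 2.** (a) The set $\mathcal TA$ contains a symmetric matrix with the singular values of $B_0$ and the signs $(+,-,+)$. So $B_0$ attains equality in (3).

(b) Let $B$ be $B_0$ or a phase matrix. Put $e_1=\operatorname{tr}B$, $e_2=\operatorname{tr}\operatorname{cof}B$ and $d=-\det B$. The function $s\mapsto F(sB)$ has its maximum $\kappa$ at $s=1$. Hence
$$e_1-e_2=\kappa(1+d),\qquad e_1-2e_2=3\kappa d .$$
So $e_1=\kappa(2-d)$ and $e_2=\kappa(1-2d)$, and the characteristic polynomial is $p_d$. The traces of the phases are $Kr>1$ and $1/(Kr)<1$, so $d_1<d_2$.

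For eigenvalues $a,-b,c$ we have
$$(a+c)(a-b)(c-b)=e_1e_2+d=\kappa^2(2-d)(1-2d)+d .$$
The right side is a strictly convex quadratic in $d$ that vanishes at $d_1$ and $d_2$. At $d_0$ it is nonpositive, and it is negative if $a>b>c$. This proves (b).

We also note that $e_2<0$. So the equation $s^2e_2-2se_1+3\kappa=0$ has $s=1$ as its only positive root. Thus $a,b,c$ are determined by $A$, and so are the lamination lines when $a>b>c$.

(c) The polynomial (6) is positive on $\mathbb R$. At a root $\lambda_i$ of $p_{d_0}$ it equals $p_{d_0}'(\lambda_i)q(\lambda_i)$. So the numbers in (7) are positive. By partial fractions and the rank-one determinant formula,
$$\det(zI-B_0+\tau nn^T)=p_{d_0}(z)\Bigl(1+\tau\sum_i\frac{n_i^2}{z-\lambda_i}\Bigr)=p_{d_0}(z)+\tau q(z).\qquad\square$$

**Proof of Lemma 4.** We use two known results.

- Let $A$ lie on a segment $[A_1,A_2]$ with $\operatorname{rank}(A_1-A_2)=1$, and let $\delta>0$. On any ball there is an arbitrarily small Lipschitz map $u$, vanishing on the boundary, with $\operatorname{dist}(A+Du,\{A_1,A_2\})<\delta$ a.e. [Müller and Šverák 2003, Section 3].
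- Suppose that a Lipschitz map of a closed ball has Jacobian bounded below by a positive constant a.e., and agrees on the boundary with a $C^1$ diffeomorphism of a neighborhood of the ball. Then it is a homeomorphism onto the same image [Ball 1981, Theorem 2].

Let $K'>\operatorname{ess\,sup}\bar H(Df)$. Almost every $x$ is an unmarked interior point near which $f$ is a $C^1$ diffeomorphism, and at which $\bar H(Df(x))<K'$. Work in normal coordinates at $x$ and $f(x)$.

By Lemma 2, $Df(x)$ is conformal or lies on a rank-one segment whose endpoints have positive determinant and distortion less than $K'$. Take $u=0$ in the first case, and $u$ as above in the second. On every sufficiently small ball about $x$, the map $f+u$ has distortion at most $K'$ and Jacobian bounded below. It is therefore a homeomorphism onto the image of that ball under $f$.

By Vitali's theorem, countably many disjoint balls of this kind, avoiding the marked points, cover almost all of $M$. Modify $f$ in each of them. The partial modifications have distortion at most $\max(K',H(f))$. They converge uniformly to an embedding, since the diameters of the images of the balls tend to zero. This embedding is quasiconformal, and its distortion is at most $K'$ a.e. Alexander's trick in each ball shows that it is homotopic to $f$ relative to the marked points. Hence $K^*\le K'$. $\square$
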